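# THE RETENTION GAP ON THE LINE: NORM BOUNDS AND CONVEXITY FOR BALANCED RELU GRADIENT FLOW WITH A FREE AFFINE PART

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient flow can occupy an optimal ReLU feature and then lose it. This paper asks how much such losses can cost when the input is one-dimensional. We consider two-layer networks of any width with a trainable affine part, squared loss and sufficiently small balanced initialisation. For $n$ points in $[-1,1]$ with minimum representation norm $\mathcal R_{\min}>0$, the norm of the network never exceeds $2^{O(n)}\mathcal R_{\min}(1+\mathcal R_{\min})$, however the points are spaced. In two dimensions no such bound holds for all small initialisations. On convex univariate data, the charge of the negative units is bounded for all time by a constant times a positive power of its initial value. If training interpolates, the learned function therefore agrees, between the second and the penultimate point, with an interpolant whose norm tends to $\mathcal R_{\min}$ as the initialisation vanishes. Exact minimality can nevertheless fail through loss of retention. On a nonconvex four-point dataset with tied contacts, wide random networks with high probability capture both optimal contacts and then interpolate with an excess norm that does not vanish with the initialisation.

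## 1 INTRODUCTION

If training does not keep its optimal features, does the minimum norm still say anything about the function it learns? Anonymous (2026) introduced the *retention gap* by certifying, on a planar dataset and from a prescribed family of states, that an occupied optimal contact loses stationarity. Their univariate control experiments behaved differently: with a free affine part, every interpolating run ended close to the minimum norm. Both control datasets were convex, so the experiments cannot tell whether dimension or convexity was responsible.

The univariate case is also where the static theory is most complete. The linear spline has minimum norm (Savarese et al., 2019), and all minimisers are known (Hanin,2021). Relating these facts to unregularised training is difficult because kinks move, stick to data points and detach, over an unknown sequence of saddles. To our knowledge, existing bounds on the learned norm in terms of the minimum require a single neuron or specially structured inputs.

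We avoid following these events. On the line, the kinks divide the sample into intervals, and training performs a weighted linear regression on each. Two properties of least squares lines then control the whole trajectory. For balanced gradient flow with a trainable affine part, our contributions are:

1. **A norm bound for every univariate dataset.** From small initialisation and with inputs in $[-B,B]$, the norm stays below $2^{O(n)}B^2\mathcal R_{\min}(1+\mathcal R_{\min})$. The factor is exponential in $n$, but independent of spacing, sample weights and width (Section 3).

2. **Norm selection on convex data.** For every convex dataset, of any size, negative units remain negligible as the initialisation vanishes. In this limit, any excess norm comes from charge outside the open interval between the second and penultimate points. We do not claim that training always interpolates (Section 4).

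3. **Limits to both statements.** Both fail in the plane, and the exception at the ends is necessary. We also prove capture, loss of retention and persistence from random initialisation on a univariate dataset with tied contacts (Section 5).

## 2 TRAINING ON THE LINE AS PIECEWISE REGRESSION

### 2.1 Model, charge and sites

Fix $x_1<\dots<x_n$ in $[-B,B]$, where $n\ge3$ and $B\ge1$. Fix labels $y_i$ and weights $\omega_i>0$, and write $\phi(x)=(x,1)$, $\phi_i=\phi(x_i)$ and $\langle r,r'\rangle_\omega=\sum_i\omega_ir_ir_i'$. The network, residual and loss are

$$h(x)=\sum_{j=1}^m a_j\langle u_j,\phi(x)\rangle_++\langle V,\phi(x)\rangle,\qquad r_i=y_i-h(x_i),\qquad L=\tfrac12\|r\|_\omega^2 .$$

Inside inner products we identify a function with its values on the sample.

The representation norm $\mathcal R(h)$ is the total variation of $h'$. If $s_i=(y_{i+1}-y_i)/(x_{i+1}-x_i)$ are the chord slopes, its minimum over interpolants is $\mathcal R_{\min}=\sum_i|s_{i+1}-s_i|$ (Savarese et al., 2019; Hanin, 2021). The data are *convex* if $s_1\le\dots\le s_{n-1}$.

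A *flow* is a locally absolutely continuous solution on $[0,\infty)$ of

$$\dot u_j=a_jF_j,\quad \dot a_j=\langle F_j,u_j\rangle,\quad \dot V=F_0,\qquad F_j=\sum_i\omega_ir_i\theta_{ji}\phi_i,\quad F_0=\sum_i\omega_ir_i\phi_i .$$

Here the activation vector $\theta_j\in[0,1]^n$ is *admissible*: $\theta_{ji}=1$ if $\langle u_j,\phi_i\rangle>0$, and $\theta_{ji}=0$ if $\langle u_j,\phi_i\rangle<0$. Every Clarke gradient flow of $L$ is a flow. Solutions need not be unique, and our results cover all of them.

Initialisation is *balanced*, meaning $|a_j|=|u_j|$. The equations preserve this identity and the sign of $a_j$. The *charge* of unit $j$ is $q_j=a_j^2$. Let $Q=\sum_jq_j$, and let $Q_-$ be the same sum over units with $a_j<0$. Then $\mathcal R(h)\le Q$, and the negative variation of $h'$ is at most $Q_-$.

Let $v$ be the Euclidean speed of the parameters and put $g_r(u)=\sum_i\omega_ir_i\langle u,\phi_i\rangle_+$. A preactivation has zero derivative almost everywhere on its zero set, so the chain rule holds with any admissible activation. Hence, almost everywhere,

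$$\dot L=-v^2,\qquad v^2\ge|F_0|^2+\sum_jq_j|F_j|^2,\qquad \dot q_j=2a_jg_r(u_j).\tag{1}$$

The lines $\langle u,\phi_i\rangle=0$ divide $\mathbb R^2\setminus\{0\}$ into $2n$ rays and $2n$ open sectors, which we call *sites*. A site $\sigma$ has linear span $E_\sigma$, total charge $Q_\sigma$ and coefficient $p_\sigma=\sum_{u_j\in\sigma}a_ju_j\in E_\sigma$. Its output at $x_i$ is $\theta_{\sigma i}\langle p_\sigma,\phi_i\rangle$, for any activation $\theta_\sigma$ admissible on $\sigma$.

For a set $S$ of sites, let $W_S\subset\mathbb R^n$ be spanned by the affine functions and these outputs, with $\sigma\in S$ and $p_\sigma\in E_\sigma$ arbitrary. Put $F_\sigma=\sum_i\omega_ir_i\theta_{\sigma i}\phi_i$. Along a flow, we take $\theta_\sigma$ from a unit in $\sigma$ with least $|F_j|$. Then

$$Q_\sigma|F_\sigma|^2\le v^2.\tag{2}$$

### 2.2 Why one dimension is special

A kink resting on a data point shares that point between two linear pieces. Its fractional activation specifies the shares.

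**Lemma 1** (Decomposition into pieces). *Given a set $S$ of sites with admissible activations, there are $\pi^0,\dots,\pi^{|S|}\in[0,1]^n$ with sum $\mathbf 1$ such that, for each $l$:*

*(a) every element of $W_S$ agrees with an affine function on the support of $\pi^l$;*

*(b) for every residual, $\big|\sum_i\omega_i\pi_i^lr_i\phi_i\big|\le2\big(|F_0|+\max_{\sigma\in S}|F_\sigma|\big)$.*

*Proof.* Call $(0,\dots,0,\theta,1,\dots,1)$ with $\theta\in[0,1]$ a *cut*. For each site, $\theta_\sigma$ or $\mathbf 1-\theta_\sigma$ is a cut. Cuts are totally ordered coordinatewise, so we can list those of $S$ as

$$\mathbf 1=t^0\ge t^1\ge\dots\ge t^{|S|}\ge t^{|S|+1}=0$$

and set $\pi^l=t^l-t^{l+1}$. Each $\sum_i\omega_it_i^lr_i\phi_i$ equals $0$, $F_0$, $F_\sigma$ or $F_0-F_\sigma$. This proves (b).

Up to an affine function, the site with cut $t^k$ has output $t_i^k\langle p,\phi_i\rangle$, and $\langle p,\phi_i\rangle=0$ wherever $t_i^k$ is fractional. On the support of $\pi^l$ we have $t_i^k>0$ for $k\le l$ and $t_i^k<1$ for $k>l$. The output there is $\langle p,\phi_i\rangle$ in the first case and zero in the second. ∎

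**Lemma 2** (Least squares lines). *Let $w\ge0$ be nonzero, and let the affine function $\ell$ minimise $\sum_iw_i(z_i-\ell(x_i))^2$.*

*(a) The line passes through the weighted centroid. If two or more weights are positive, its slope is a convex combination of the chord slopes of $z$.*

*(b) If $z$ is convex, then $\sum_iw_i(z_i-\ell(x_i))k(x_i)\ge0$ for every convex function $k$.*

*Proof.* The normal equations give the centroid property and the slope

$$\frac{\sum_{i<j}w_iw_j(x_j-x_i)(z_j-z_i)}{\sum_{i<j}w_iw_j(x_j-x_i)^2},$$

which proves (a).

For (b) we use the classical sign-change argument (Karlin & Novikoff, 1963). Let $d$ be the piecewise linear interpolant of $z-\ell$ on $[x_1,x_n]$. If $d\ge0$, it vanishes on the support of $w$. Otherwise convexity makes $\{d<0\}$ an interval. Let $\tilde k$ be the affine function agreeing with $k$ at its endpoints. Then $d(k-\tilde k)\ge0$ throughout, and $d$ is orthogonal to $\tilde k$. ∎

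## 3 A NORM BOUND THAT IGNORES THE SPACING

### 3.1 The bound holds along every flow

Let $V^\circ$ be the coefficient vector of the least squares line for the whole dataset. Throughout this section, $K$ denotes a quantity of the form $\min\{2^{cn},n^{cm}\}$ with $c$ an absolute constant.

**Theorem 3** (Uniform norm bound). Assumptions. *Consider any dataset as in Section 2.1, any width, and any flow from a balanced initialisation.* Conclusion. *The parameters converge, and for all $t$,*

$$Q(t)+|V(t)-V^\circ|^2\le2\big(Q(0)+|V(0)-V^\circ|^2\big)+KB^2\mathcal R_{\min}(1+\mathcal R_{\min}).\tag{3}$$

*If $\mathcal R_{\min}>0$, $V(0)=0$, and $Q(0)$ is below a threshold depending only on the weighted dataset, then*

$$\sup_t\mathcal R(h_t)\le KB^2\mathcal R_{\min}(1+\mathcal R_{\min}).\tag{4}$$

For inputs in $[-1,1]$ and $\mathcal R_{\min}\le1$, the ratio to the minimum is thus bounded in terms of $n$ alone. At fixed width the bound is polynomial in $n$.

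The proof compares two estimates. The squared radius of the trajectory grows at most linearly with its length, and its length grows at most linearly with its radius.

### 3.2 Growth requires length

**Lemma 4** (Radial estimate). *For every $\Lambda>0$ with $\Lambda\ge\mathcal R_{\min}$, and an absolute constant $C$,*

$$\frac{d}{dt}\big(Q+|V-V^\circ|^2\big)\le Cn^2B(\Lambda+\sqrt\Lambda)\,v\quad\text{almost everywhere}.$$

*Proof.* Subtracting the same affine function from $y$ and $h$ leaves the dynamics unchanged, so assume $V^\circ=0$. By Lemma 2(a), the chord slopes of $y$ are now bounded by $\Lambda$ in absolute value, and $|y_i|\le2B\Lambda$. The derivative to be estimated is $2\langle r,h\rangle_\omega$.

At a given time let $S=\{\sigma:Q_\sigma\ge\Lambda\}$. Write $h=h^\sharp+h^\flat$, where $h^\flat$ comes from the units outside $S$. Their total charge is at most $4n\Lambda$. By (1) and Cauchy–Schwarz,

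$$\langle r,h^\flat\rangle_\omega\le\sum_{j\text{ outside }S}q_j|F_j|\le2\sqrt{n\Lambda}\,v.$$

The vector $z=y-h^\flat$ has chord slopes bounded by $5n\Lambda$ and values bounded by $10nB\Lambda$. Take the pieces of Lemma 1. On each nonempty piece, choose a least squares line $\beta_l$ for $z$ with weights $\omega\pi^l$, taking it horizontal if the piece has one point. By Lemma 2(a), its coefficient vector has norm at most $20nB\Lambda$.

On that piece $h^\sharp$ is affine and $r=z-h^\sharp$. The normal equations give

$$\sum_i\omega_i\pi_i^lr_i(h^\sharp-\beta_l)(x_i)=-\sum_i\omega_i\pi_i^l(h^\sharp-\beta_l)(x_i)^2\le0.$$

Sum over the at most $5n$ pieces, then apply Lemma 1(b) and (2):

$$\langle r,h^\sharp\rangle_\omega\le\sum_{l,i}\omega_i\pi_i^lr_i\beta_l(x_i)\le200n^2B\Lambda\,(v+v/\sqrt\Lambda).\qquad∎$$

### 3.3 Length requires room

**Lemma 5** (Uniform length). *If $Q+|V-V^\circ|^2\le\varrho^2$ on $[0,T]$, then $\int_0^Tv\,dt\le K\varrho$.*

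Appendix A proves this by comparing the flow with quartic polynomials in $O(n)$ variables, whatever the width.

*Proof of Theorem 3.* Let $\varrho_T^2$ be the maximum of $Q+|V-V^\circ|^2$ on $[0,T]$. Lemmas 4 and 5 give $\varrho_T^2\le\varrho_0^2+b\varrho_T$, where $b=KB(\Lambda+\sqrt\Lambda)$. Thus $\varrho_T^2\le2\varrho_0^2+b^2$. Letting $\Lambda\downarrow\mathcal R_{\min}$ proves (3). Lemma 5 then gives finite total length, hence convergence.

For (4), choose $T$ such that the flow without hidden units, started at zero, is within $\frac12\sqrt{\mathcal R_{\min}}$ of $V^\circ$ at time $T$. If $Q(0)\le1$, the residual is bounded in terms of the data, so $Q(t)\le Q(0)e^{C't}$ with $C'$ independent of width. For small $Q(0)$ we therefore have $Q\le\mathcal R_{\min}$ on $[0,T]$ and $|V(T)-V^\circ|^2\le\mathcal R_{\min}$. Apply (3) from time $T$. ∎

## 4 CONVEX DATA: NO EXCESS IN THE INTERIOR

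### 4.1 Training preserves convexity

For convex data, a positive kink anywhere in $[x_2,x_{n-1}]$ is an optimal contact, so motion within this interval costs nothing. The danger is that an overshoot recruits negative units. The next theorem excludes this as the initialisation vanishes.

**Theorem 6** (Convexity and interior minimality). Assumptions. *The data are convex, the initialisation is balanced, $V(0)=0$ and $Q(0)\le1$.* Conclusion. *There are $C,\alpha>0$, depending only on the weighted dataset, such that every flow of every width satisfies the following with $\delta=CQ_-(0)^\alpha$.*

*(i) $Q_-(t)\le\delta$ for all $t$.*

*(ii) The variation of $h_\infty'$ on $(x_2,x_{n-1})$ is at most $\mathcal R_{\min}+4\delta$.*

*(iii) If $h_\infty$ interpolates, it agrees on $[x_2,x_{n-1}]$ with an interpolant of norm at most $\mathcal R_{\min}+2\delta$.*

At initialisation scale $\lambda$ we have $\delta\le C(m\lambda^2)^\alpha$. No genericity or separation is assumed. In the rest of this section, constants depend only on the weighted dataset.

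### 4.2 No stationary residual rewards a negative unit

Let $r^S$ be the residual of the orthogonal projection of $y$ onto $W_S$. Call it *stationary* if there are admissible activations for which $F_\sigma=0$ at this residual for all $\sigma\in S$. There are finitely many stationary residuals, and $r^\varnothing$ is one of them.

**Lemma 7** (Sign of stationary residuals). *For convex data, every stationary residual $r^*$ has $g_{r^*}\ge0$ everywhere.*

*Proof.* At $r^*$, the force $F_0$ and all $F_\sigma$ with $\sigma\in S$ vanish. By Lemma 1, $y-r^*$ agrees on each piece with an affine function satisfying the normal equations for the weights $\omega\pi^l$. Apply Lemma 2(b) with $k=\langle u,\phi(\cdot)\rangle_+$ and sum over the pieces. ∎

This sign alone does not suffice, because small deviations from a stationary residual can act for an arbitrarily long time. We need to control their integral.

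**Lemma 8** (Slow states). *At almost every time there is a stationary residual $r^*$, with loss $L^*$ and distance $D=\|r-r^*\|_\omega$, such that*

$$D\le Cv^{2/3},\qquad |L-L^*|\le Cv^{4/3},\qquad D^2\le2(L-L^*)+Cv^2.\tag{5}$$

*Proof.* The residual is bounded. If $v$ exceeds a fixed threshold, take $r^*=r^\varnothing$ and enlarge $C$.

Otherwise let $S$ consist of the occupied sites with $Q_\sigma\ge v^{2/3}$. By (2), $|F_\sigma|\le v^{2/3}$ on $S$. The remaining sites have output $h^\flat=O(v^{2/3})$. If $\Pi$ projects onto $W_S$, then

$$r-r^S=\Pi r-(I-\Pi)h^\flat=O(v^{2/3}),$$

because $F_0$ and the $F_\sigma$ determine the inner products of $r$ with a fixed spanning set of $W_S$.

For each $\sigma\in S$, the compact set of admissible forces at $r^S$ is therefore within $Cv^{2/3}$ of zero. There are finitely many pairs $(S,\sigma)$. For a small enough threshold these sets contain zero, so $r^*=r^S$ is stationary.

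Since $\langle r^*,y\rangle_\omega=\|r^*\|_\omega^2$ and $r^*$ annihilates affine functions,

$$L-L^*-\tfrac12D^2=-\langle r^*,h\rangle_\omega=-\sum_ja_jg_{r^*}(u_j).$$

On a site $\sigma$, the function $g_{r^*}$ is the restriction of a linear form on $E_\sigma$. If that form is zero, the site contributes nothing. Otherwise its norm is at least some $c>0$, again by finiteness. After lowering the threshold, all units at that site have $|F_j|\ge c/2$, so $Q_\sigma\le Cv^2$. Hence $|L-L^*-\frac12D^2|\le Cv^2$, which completes (5). ∎

### 4.3 Passing the saddles

*Proof of Theorem 6.* Let $\mathcal C$ consist of zero and the losses of the stationary residuals. By (5), $v\ge c\operatorname{dist}(L,\mathcal C)^{3/4}$. As in Łojasiewicz (1984), the length travelled while $L$ lies in an interval $I$ is then at most

$$C\int_I\operatorname{dist}(z,\mathcal C)^{-3/4}\,dz.\tag{6}$$

In particular, the total length and $Q$ are bounded by $C$. Equation (1) and Lemma 7 give

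$$\dot Q_-\le CDQ_-,\qquad \Big|\frac d{dt}\sqrt{Q_-}\Big|\le v.\tag{7}$$

Let $\ell<\ell'$ be consecutive elements of $\mathcal C\cup\{\infty\}$, and consider the time interval on which $\ell<L\le\ell'$. There are three cases in (5).

- If $L^*\ge\ell'$, the third inequality gives $D\le Cv$.
- If $L^*<\ell$, the second gives $v\ge c$, so again $D\le Cv$.
- If $L^*=\ell$, the first two give $D\le Cv^2/(L-\ell)$.

Thus $D\le Cv-C\dot L/(L-\ell)$.

Let $z$ be the value of $Q_-$ at the start of this time interval, and let $0<\eta\le1$. While $L\ge\ell+\eta$, the integral of $D$ is at most $C+C\log(1/\eta)$. During the rest of the interval, (6) bounds the length by $C\eta^{1/4}$. Using the two parts of (7) in turn,

$$\sqrt{Q_-}\le C\eta^{-C}\sqrt z+C\eta^{1/4}.$$

Taking $\eta$ to be a small power of $\min(z,1)$ yields $Q_-\le Cz^{\alpha_0}$ for some $\alpha_0>0$. The number of such intervals depends only on the weighted dataset, and the flow stops if $L=0$. Composing these bounds proves (i).

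Parts (ii) and (iii) are trivial for $n=3$, so let $n\ge4$. Along a sequence of times with $v\to0$, pass to limits of the activations. This gives $F_0=0$, and $F_\sigma=0$ at every site occupied in the limit. We claim that

$$h_\infty'(x_2+)\ge s_1-\delta.$$

Suppose $(0,0,1,\dots,1)$ is among the resulting cuts. Then $\omega_1r_1\phi_1+\omega_2r_2\phi_2=0$, so $r_1=r_2=0$. The mean of $h_\infty'$ on $(x_1,x_2)$ is $s_1$, and (i) gives the claim.

Otherwise no kink lies in $(x_2,x_3)$, and the cuts immediately above and below $(0,0,1,\dots,1)$ bound a piece with positive weight on both $x_2$ and $x_3$. Its slope is at least $s_1$ by Lemma 2(a), which again gives the claim.

Symmetrically, $h_\infty'(x_{n-1}-)\le s_{n-1}+\delta$. Variation equals net increase plus twice the negative variation, and $\mathcal R_{\min}=s_{n-1}-s_1$. This proves (ii).

For (iii), replace $h_\infty$ to the left of $x_2$ by the first chord line, and to the right of $x_{n-1}$ by the last. The result interpolates. Its outer slopes are averages of $h_\infty'$ over the two end gaps, so the negative variation of its derivative is still at most $\delta$. The net increase is $\mathcal R_{\min}$. ∎

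## 5 WHERE EXACT SELECTION FAILS

### 5.1 Dimension and the end gaps

**Proposition 9** (Two obstructions). *In each case below, a network of width one with a suitable sign and direction converges to an interpolant from every positive balanced initial charge.*

*(a) For $0<\varepsilon<1$, take the planar inputs $(-1,-1)$, $(0,-1-\varepsilon)$, $(1,-1)$, $(0,2)$, labelled by the convex function $|x^{(1)}|$. Then $\mathcal R_{\min}\le2$, but the limit is concave and has norm at least $1/\varepsilon$.*

*(b) Take $x=(-1,2,3)$ and $y=(3,0,0)$. Then $\mathcal R_{\min}=1$, but the limit is $\frac32(1-x)_+$.*

*Proof.* Use index $k=4$ and sign $s=-1$ in (a), and $k=1$ and $s=1$ in (b). Start with $u$ a positive multiple of $\phi_k$. Since $\langle\phi_k,\phi_i\rangle<0$ for $i\ne k$, the force is parallel to $\phi_k$, and the direction never changes.

The other $\phi_i$ form a basis, so $L$ is a strictly convex quadratic in $(V,q)$. Moreover, $y$ is an affine function plus $s\gamma e_k$, where $\gamma=1+3/\varepsilon$ in (a) and $\gamma=3$ in (b). The trajectory is bounded and converges to one of two equilibria, the interpolant or $(V^\circ,0)$. At the latter,

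$$0<\|r\|_\omega^2=\langle r,y\rangle_\omega=s\gamma\omega_kr_k.$$

Positive charge therefore increases nearby, and this equilibrium cannot be the limit. The interpolant has norm $2\gamma/5$ in (a) and is the stated function in (b). ∎

### 5.2 A retention gap from random initialisation

The units in Proposition 9 never reach an optimal contact. Retention itself can also fail on the line. Take unit weights and

$$x=(-1,1,2,3),\quad \zeta^+=(1,-3,2,0),\quad \zeta^-=(0,-1,2,-1),\quad y=\varepsilon(\zeta^++\sqrt{10}\,\zeta^-).\tag{8}$$

The optimal contacts are a positive kink at $1$ and a negative kink at $2$. The coefficient $\sqrt{10}$ ties their initial growth rates.

**Theorem 10** (A persistent univariate gap). Assumptions. *Use (8) with a sufficiently small fixed $\varepsilon>0$. Initialise $V=0$ and $|a_j|=|u_j|=\lambda$, with independent uniform signs and directions.* Conclusion. *There is $c>0$ such that, for every width $m$, with probability at least $1-8e^{-cm}$ the following holds for every flow as $\lambda\to0$.*

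*(i) At some time, a fraction $1-o(1)$ of the charge lies within $o(1)$ of the correctly signed optimal contacts.*

*(ii) For all sufficiently small $\lambda$, the limit interpolates and $\mathcal R(h_\infty)\ge\mathcal R_{\min}+c$.*

As negative units grow, the affine part rises at $x_2=1$ to compensate. The same force moves the right-facing positive kinks to the left. Since $\phi_1\perp\phi_2$, the first data point exerts no force that restores their preactivation at $x_2$ to zero. Appendix B gives the proof.

## 6 IMPLICATIONS FOR IMPLICIT BIAS ARGUMENTS

Dimension and convexity have separate roles in the univariate controls of Anonymous (2026). Dimension one bounds the slopes of the local regressions, which bounds the total excess. Convexity fixes the sign of their residuals against every ReLU feature, which removes the excess in the interior. The free affine part lets a unit of either orientation supply a cut in Lemma 1.

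Neither argument requires any particular feature to be retained. Norm guarantees can therefore survive the failure of retention. Theorem 6 does leave the end gaps uncontrolled. For independent samples from a continuous distribution, the region outside $[x_2,x_{n-1}]$ has expected probability $4/(n+1)$.

## 7 RELATED WORK

**Norm guarantees for training.** Vardi & Shamir (2021) prove that an interpolating limit of a single ReLU neuron with fixed output weight, started at zero, is within a factor two of the minimum norm. They propose seeking such approximate descriptions more generally. For orthogonal inputs and vanishing initialisation, Boursier et al. (2022) obtain the minimum at sufficient width, and Town et al. (2026) obtain a constant factor at mild width. Lai et al. (2026) treat small models on high-dimensional data. These works have sharper constants and no affine part. Theorems 3 and 6 allow every width and arbitrarily ill-conditioned univariate inputs.

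**Univariate networks.** Maennel et al. (2018) describe the quantisation of features at small initialisation. Williams et al. (2019) distinguish kernel and adaptive regimes, and Jin & Montúfar (2023) characterise the former. Safran et al. (2022) and Drabik et al. (2026) study classification through KKT conditions, which are not available for limits of unregularised regression.

**Negative results.** Chistikov et al. (2023) separate the learned interpolant from the minimum-norm one on correlated inputs. Boursier & Flammarion (2025) show that small initialisation can prevent interpolation even on the line. The notions of retention and persistence, and the excess identity used in Appendix B, are from Anonymous (2026). Their planar theorem leaves entrance and persistence open, whereas Theorem 10 includes both.

## 8 CONCLUSION

For balanced gradient flow from small initialisation with a free affine part, the minimum norm constrains training on every univariate dataset. On convex data it gives the asymptotically correct bound between the second and penultimate points. Retention can still fail on the line, and both guarantees fail in the plane. We do not know whether the dependence on $n$ or the quadratic term in Theorem 3 is necessary.

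## A PROOF OF LEMMA 5

**A bound for quartics.** We use the talweg method of D'Acunto & Kurdyka (2006) and prove the form needed here. Let $P$ be a polynomial of degree at most four on $\mathbb R^N$. Define

$$s_P(\ell)=\inf\{|\nabla P(z)|:P(z)=\ell,\ |z|\le\varrho\},$$

with $\inf\varnothing=\infty$. We claim that

$$\int_{\mathbb R}\frac{d\ell}{s_P(\ell)}\le4(N+1)5^{N+1}\varrho.\tag{9}$$

By scaling, take $\varrho=1$. Add a coordinate on which $P$ does not depend, and replace the ball by the sphere $\mathbb S^N$. Put $G=|\nabla P|^2$. By Sard's theorem, the map

$$\mathbb S^N\times\mathbb R^2\to\mathbb R^{N+1},\qquad(z,\nu,\nu')\mapsto\nu\nabla P+\nu'z-\nabla G$$

has arbitrarily small regular values $a$. The fibre $\Gamma$ over such a value is a smooth curve.

For almost every $t$, the points of $\Gamma\cap\{z_i=t\}$ are nonsingular solutions of $N+3$ equations in $N+3$ unknowns. One equation is linear, one is quadratic, and the others have degree at most five. Bézout's theorem bounds the number of these points by $2\cdot5^{N+1}$. Integrating over $t\in[-1,1]$ and summing over $i$ gives

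$$\int_\Gamma|dz|\le4(N+1)5^{N+1}.$$

For each attained regular value $\ell$ of $P|_{\mathbb S^N}$, minimise $G+\langle a,z\rangle$ on its level set. By Lagrange's rule, the minimiser lifts to $\Gamma$. It satisfies $0<G\le s_P(\ell)^2+2|a|$. The area formula yields

$$\int\frac{d\ell}{\sqrt{s_P(\ell)^2+2|a|}}\le\int_{\Gamma\cap\{G>0\}}\frac{|dP|}{|\nabla P|}\le\int_\Gamma|dz|.$$

Letting $a\to0$ proves (9).

**Removing the width.** Put $k=\min(m,4n)$ and fix a set $S$ of $k$ sites. When all units lie in $S$, the loss is a quadratic function $f_S(V-V^\circ,p)$. Here $p$ lists the coordinates of the $p_\sigma$ in orthonormal bases of the $E_\sigma$. For each unit in $\sigma$, the gradient of $f_S$ in $p_\sigma$ is the projection of $-F_j$ onto $E_\sigma$.

Substitute $p_l=\alpha_l\beta_l$ to obtain a quartic $P_S$ in at most $4k+2$ variables. Represent the current state by a point $z$ with $|\alpha_l|=|\beta_l|=\sqrt{|p_l|}$. Since $|p_\sigma|\le Q_\sigma$, equation (1) gives

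$$P_S(z)=L,\qquad |z|^2\le3\varrho^2,\qquad |\nabla P_S(z)|^2=|F_0|^2+2\sum_l|p_l|(\partial_lf_S)^2\le2v^2.$$

At each time some such $S$ contains all occupied sites. Using balls of radius $\sqrt3\varrho$, we obtain $1/v\le\sqrt2\sum_S1/s_{P_S}(L)$. Since $\dot L=-v^2$,

$$\int_0^Tv\,dt\le\sqrt2\sum_S\int\frac{d\ell}{s_{P_S}(\ell)}\le\binom{4n}{k}2^{O(k)}\varrho\le K\varrho.\qquad∎$$

## B PROOF OF THEOREM 10

**Scaling.** Use time $\tau=\varepsilon t$, write $r=\varepsilon\rho$, and divide $a_j$ and $u_j$ by $\sqrt\varepsilon$. Hidden weights and charges refer to these scaled variables until the last paragraph. They obey the flow equations with residual $\rho$. Constants are independent of $\varepsilon$, $m$ and $\lambda$ unless stated otherwise.

Put $\rho^\circ=y/\varepsilon$ and $e=\sum_i\rho_i\phi_i$. Then $V'=e$. The matrix $\sum_i\phi_i\phi_i^\top$ is positive definite, and the hidden output has derivative $O(Q|\rho|)$. Therefore

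$$|e|'\le-c|e|/\varepsilon+CQ|\rho|.\tag{10}$$

The vectors $\zeta^\pm$ span the orthogonal complement of the affine functions. Only the hidden output affects that component of $\rho$. Since $\rho$ is bounded and $|e(0)|\le CQ(0)$, we get

$$|e(\tau)|\le CQ(0)+C\varepsilon\sup_{[0,\tau]}Q,\qquad |\rho(\tau)-\rho^\circ|\le C\sup_{[0,\tau]}Q.\tag{11}$$

Put $P=\rho_1$ and $N=-\rho_4$, so that $\rho=P\zeta^++N\zeta^-+O(|e|)$.

**The angular field.** A unit of sign $s$ moves on the circle by ascent of $sg_\rho$. Suppose first that $e=0$ and $P,N>0$. At a direction with kink $\xi$, in either orientation, $g_\rho=G(\xi)/\sqrt{1+\xi^2}$. Here $G$ vanishes outside $[-1,3]$ and linearly interpolates $(0,2P,-N,0)$ at the four inputs.

On $(-1,1)$, $g_\rho$ equals $\sqrt2P$ times the cosine of the angle to the contact at $1$. It decreases on $[1,2]$ and increases on $[2,3]$, with nonzero one-sided angular derivatives. Now allow small $e$, with $P,N$ bounded below. Near a correctly signed contact, the angular distance $d$ to it satisfies

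$$d'\le-cd+C|e|.\tag{12}$$

Also, a positive kink cannot cross $1$ from left to right.

For the frozen residual $\rho^\circ$, both contacts have $sg_{\rho^\circ}=\sqrt2=\max|g_{\rho^\circ}|$. Positive units with kinks in $(-1,2)$ converge to $1$, and negative units with kinks in $(1,3)$ converge to $2$. Call these units *attracted*. Sign and orientation divide them into four cohorts.

Along the frozen trajectory of an attracted unit define

$$\kappa_j=\exp\Big(-2\int_0^\infty\big(\sqrt2-sg_{\rho^\circ}(u_j/|u_j|)\big)\,d\tau\Big)\in(0,1].$$

For each cohort, $m^{-1}\sum\kappa_j$ has a positive mean independent of $m$. The two orientations have equal means, because $g_{\rho^\circ}$ is even. By Hoeffding's inequality, all four sums are within one percent of their means with probability at least $1-8e^{-cm}$. Work on this event, and discard the null event that an initial kink lies on a data point.

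**Capture.** Fix a small absolute constant $\eta$, and define $\tau_0$ by $Q(0)e^{2\sqrt2\tau_0}=\eta$. We have $Q'\le(2\sqrt2+C|\rho-\rho^\circ|)Q$. With (11), a continuity argument gives

$$Q(\tau)\le2\eta e^{-2\sqrt2(\tau_0-\tau)},\qquad |\rho(\tau)-\rho^\circ|\le C\eta e^{-2\sqrt2(\tau_0-\tau)}\qquad(\tau\le\tau_0).\tag{13}$$

As $\lambda\to0$, an attracted unit follows its frozen trajectory on each fixed interval $[0,T]$. For large $T$, (12) applies afterwards and gives $\int_T^{\tau_0}d\le Cd(T)+C\eta$. Thus, for small enough $\lambda$,

$$q_j(\tau_0)=\frac\eta m\kappa_je^{O(\eta)},\qquad d_j(\tau_0)\le C\varepsilon.\tag{14}$$

Every attracted positive kink is then at most $1$.

Any other unit starts in the interior of an arc complementary to the attracting basins, on which $sg_{\rho^\circ}\le0$. The frozen field on that arc is zero or points towards the portion with kink outside $[-1,3]$. The unit can leave only after $\int|\rho-\rho^\circ|$ exceeds a positive threshold depending on its initial direction. By (13), this cannot happen before $\tau_0-O(1)$. Its charge up to $\tau_0$ is thus $O(Q(0))$. The implied constants here depend on its direction, but not on $\lambda$.

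At time $\tau_0/2$, the attracted charges dominate and their distances to the contacts tend to zero. This proves (i). Choose $\lambda$ small enough that (14) holds and the other units have total charge at most $\varepsilon$ at $\tau_0$. For small $\eta$, the left-facing share of the attracted negative charge is at least $0.45$.

**Growth.** Reset $\tau_0$ to zero. Consider any sequence of the flows just described with $\varepsilon\to0$, allowing widths and directions to vary. We show that a subsequence eventually interpolates and has $\liminf(\mathcal R(h_\infty)-\mathcal R_{\min})/\varepsilon^2>0$. By contradiction, this gives interpolation and a uniform lower bound $c\varepsilon^2$ for all small $\varepsilon$, which proves (ii).

Pass to a subsequence on which the four cohort charges at time zero converge. Their limits are positive. On compact time intervals $Q$ is bounded and $e\to0$. While $P,N$ stay positive, (12) keeps the attracted units at distance $o(1)$ from their contacts. The limiting positive and negative charges therefore satisfy

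$$Q_+'=2\sqrt2PQ_+,\qquad Q_-'=2NQ_-/\sqrt5,$$

$$14P+7N=14+7\sqrt{10}-\sqrt2Q_+,\qquad 7P+6N=7+6\sqrt{10}-Q_-/\sqrt5.$$

The last two identities come from pairing the residual with $\zeta^\pm$. While $P,N>0$, they bound $Q_\pm$, and differentiation gives $P'\ge-CP$ and $N'\ge-CN$. Hence $P,N$ stay positive, and the limit is valid on every compact interval. The charges increase to finite limits, and $P,N\to0$. The left-facing share $f\ge0.45$ of $Q_-$ is constant.

**Departure.** Let $Z=\langle V,\phi_2\rangle/\varepsilon$. In the limit, the hidden output at $x_2$ is $-fQ_-/\sqrt5$, and $\rho_2=-3P-N<0$. Thus $Z$ converges locally uniformly to

$$\bar Z=\text{const}+(3-7f)P+(1-6f)N.$$

Both coefficients are negative, so $\bar Z(\tau)<\bar Z(\infty)$.

For an attracted right-facing positive unit, put $w=\langle u,\phi_2\rangle$, so that $w(0)\ge0$. Its force is $e-\rho_1\phi_1-(1-\theta_2)\rho_2\phi_2$. Since $\phi_1\perp\phi_2$,

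$$w'=\varepsilon aZ'-2a(1-\theta_2)\rho_2.\tag{15}$$

The last term is nonnegative when $\rho_2<0$ and vanishes when $w>0$.

On compact intervals, $a/a(0)$ and its derivative converge, uniformly over the cohort, to those of $A=\sqrt{Q_+/Q_+(0)}$. Integration by parts gives, for fixed $T$,

$$\liminf\frac{w(T)}{\varepsilon a(0)}\ge I(T):=\int_0^TA\,d\bar Z.$$

Since $A$ increases,

$$I(\infty)=\bar Z(\infty)-\bar Z(0)+\int_0^\infty\big(\bar Z(\infty)-\bar Z\big)\,dA>0.$$

**Persistence.** The vector $e$ and the values of $g_\rho$ at the two contacts determine $\rho$. Suppose the attracted units stay near their contacts and retain at least half their charge at time $T$. Then

$$-\tfrac12(|\rho|^2)'\ge|e|^2/\varepsilon+\sum_jq_j\,g_\rho(u_j/|u_j|)^2\ge c|\rho|^2.$$

Angles and log charges move at speed $O(|\rho|)$. For large $T$ and late terms of the sequence, $|\rho(T)|$ is small, so these conditions persist forever. The flow therefore interpolates. Using (10),

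$$\int_T^\infty|\rho|+\int_T^\infty|Z'|\le C|\rho(T)|,$$

with $C$ independent of $T$.

Take $T$ so large that $I(T)$ is close to $I(\infty)$ and this remainder is much smaller. By (15), $w$ stays positive and ends above $\varepsilon a(0)I(\infty)/2$. The kinks of this cohort thus end in $[0,1-c\varepsilon]$, where $c>0$ may depend on the subsequence.

Return to the unscaled network. These kinks carry positive mass at least $c\varepsilon$ in the measure $h_\infty''$. Only units that were not attracted can cancel it, and their charge is $O(\varepsilon^2)$. Let $\hat g$ linearly interpolate $(0,1,-1,0)$ at the inputs and vanish outside $[-1,3]$. Interpolation gives $\int\hat g\,dh_\infty''=\mathcal R_{\min}$. Hence, as in Lemma 1 of Anonymous (2026),

$$\mathcal R(h_\infty)-\mathcal R_{\min}=\int\big(1-\operatorname{sign}(h_\infty'')\,\hat g\big)\,d|h_\infty''|.$$

The integrand is nonnegative everywhere, and is at least $c\varepsilon/2$ on the displaced positive mass. The excess is therefore at least $c'\varepsilon^2$. ∎
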